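# Structural Risk Minimization for Tree Ensembles with a Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Gradient Boosting (RGB) aims to carry out Structural Risk Minimization (SRM) over trees by means of a convex penalty. Its guarantee on $m$ examples decays like $m^{-1/2}$, while for strongly convex losses a small tree can be learned at a rate close to $1/m$. We ask whether a better convex penalty can close this gap for bounded predictors. A penalty fixed in advance cannot. For the logistic loss in dimension $d\ge\sqrt m$, every even convex penalty has excess risk at least of order $m^{-1/2}$ on some decision stump, however its strength is tuned. A penalty that depends on unlabeled inputs can. For Lipschitz, strongly convex losses, we construct a seminorm under which the regularized minimizer competes, in expectation, with every bounded ensemble of $s$ leaves at the rate $s\log(dm)/m$. The construction uses optimal transport and applies to any finite family of subspaces. In Gaussian regression, we determine exactly which constants convex penalties can guarantee over all such families. The general seminorm comes from an existence argument, and we give an explicit algorithm for finite dictionaries.

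## 1 Introduction

Boosted trees are among the most widely used predictors for tabular data [Friedman, 2001, Chen and Guestrin, 2016], and their accuracy depends on how the trees are regularized. Building on Deep Boosting [Cortes et al., 2014], Cortes, Mohri and Storcheus [2019] derived a regularizer from a generalization bound. Their algorithm, RGB, charges each tree its mixture weight times a bound on the Rademacher complexity of its family. The aim is to obtain the benefits of *Structural Risk Minimization* (SRM) from a convex objective, and their framework allows any convex penalty.

The resulting guarantee decays like $m^{-1/2}$. For the squared loss, SRM itself learns a tree with $s$ leaves at the rate $s/m$, up to logarithmic factors [Birgé and Massart, 2001, Xu et al., 2026], but its penalty counts leaves and is not convex. Later analyses of boosted trees refine the margin bound [Grønlund et al., 2020] or give rates near $m^{-2/3}$ for $\ell_1$ leaf penalties in fixed dimension [Ki and Guntuboyina, 2026]. They leave open whether some convex penalty recovers the rate of SRM.

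Earlier results suggest a negative answer. Empirical risk minimization over a convex hull can be slow [Lecué and Mendelson, 2009]. In sparse regression, there are designs on which every coordinate-separable penalty is slow [Zhang et al., 2017], and a convex penalty that suppresses noise must bias large signals [Bellec, 2018]. Sharp positive results, such as that of Su and Candès [2016], concern special designs. The methods known to work for all designs are of a different kind. They include exponential weights [Leung and Barron, 2006, Dalalyan and Tsybakov, 2008] and $Q$-aggregation [Dai et al., 2012, Lecué and Rigollet, 2014]. The latter solves a convex program, but for the squared loss its penalty contains the variance of the mixture, which is concave.

We show that the answer depends on what the penalty may know about the inputs. For the logistic loss and bounded predictors, no even convex penalty fixed in advance improves on $m^{-1/2}$ when $d\ge\sqrt m$. Without evenness, and in any dimension, none improves on $m^{-2/3}$. In contrast, a seminorm built from unlabeled inputs attains the rate of SRM in expectation, for every distribution.

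The positive result follows from a theorem that is, to our knowledge, new beyond the case of trees. In Gaussian regression with known variance, model selection among *any* finite family of subspaces can be performed by least squares with a seminorm penalty. No condition is needed on the angles between the subspaces or on the size of the signal, and our constants are the best possible for convex penalties. The idea is to set the prices of the base predictors so that a boosting step run on pure noise selects each one with a prescribed probability.

Section 2 describes the setting and these prices. Section 3 states the learning guarantees, and Section 4 gives an algorithm for finite dictionaries. Section 5 presents the lower bounds. All proofs are in the Appendix.

## 2 Convex Regularization of Tree Ensembles

In this section, we define the objective and reduce its analysis to a geometric property of the penalty.

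### 2.1 Learning Scenario

A regression tree on $\mathbb R^d$ uses tests $[x]_j\le\theta$ and has a real value at each leaf. An *ensemble* is a finite sum of trees. We write $s(h)$ for the smallest total number of leaves needed to represent an ensemble $h$.

The examples $(x_1,y_1),\dots,(x_m,y_m)$ are i.i.d., and $\mathcal R(f)=\mathbb E\,\Phi(y,f(x))$ is the risk for a loss $\Phi$. Given a convex set $\mathcal F$ of functions with values in $[-B,B]$ and a convex penalty $\Omega$, we consider the objective

$$\frac1m\sum_{i=1}^m\Phi(y_i,f(x_i))+\beta\,\Omega(f),\qquad f\in\mathcal F. \tag{1}$$

An *$\epsilon$-minimizer* is a function in $\mathcal F$ whose objective is within $\epsilon$ of the infimum. As usual, we assume measurability wherever we take expectations.

In RGB, $\mathcal F$ is the convex hull of families of trees with at most $n_k$ internal nodes and leaf $q$-norm at most $\lambda_k$. A tree of family $k$ has a price proportional to $\lambda_k\sqrt{4n_k+2}$, and $\Omega(f)$ is the infimum of the weighted total price over representations of $f$. This penalty is convex and even. It depends on the data only through $m$ and $d$.

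### 2.2 Risk and Subdifferentials

For fixed inputs, we identify functions with vectors in $\mathbb R^m$ and use the unnormalized Euclidean norm. Let $\xi$ be a standard Gaussian vector with law $\gamma$. For a closed set $A$, define

$$\mathsf D(A)=\mathbb E\,\operatorname{dist}(\xi,A)^2,\qquad \mathsf D(\emptyset)=\infty .$$

In *Gaussian regression*, we observe $\mathbf y=f^*+\sigma\xi$ with $\sigma$ known, and we compute

$$\hat f=\operatorname*{argmin}_{f\in\mathbb R^m}\ \tfrac12\|\mathbf y-f\|^2+\sigma\,\Omega(f). \tag{2}$$

Here $\Omega$ is a proper closed convex function, which may take the value $+\infty$. The following bound is standard; see Oymak and Hassibi [2016] for the case $h=f^*$.

**Lemma 1.** *For all $f^*,h\in\mathbb R^m$, the estimator (2) satisfies $\mathbb E\|\hat f-f^*\|^2\le\|h-f^*\|^2+\sigma^2\,\mathsf D(\partial\Omega(h))$.*

We therefore need one convex function whose subdifferential is large at all small trees simultaneously.

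### 2.3 Equilibrium Prices

Let $F\subseteq\mathbb R^m$ be a set of base predictors with prices $c\colon F\to\mathbb R$. Given a negative gradient $g$, a regularized boosting step maximizes $\langle g,h\rangle-c(h)$ over $F$. The gradients for which $h$ is a maximizer form the *cell*

$$C_h(c)=\{g:\ \langle g,h'-h\rangle\le c(h')-c(h)\ \text{ for all }h'\in F\}.$$

A classical fact of optimal transport [Aurenhammer et al., 1998] is that the measures of the cells can be prescribed.

**Lemma 2.** *Let $F$ be finite and let $\nu$ be a probability vector on $F$ with positive entries. The function*

$$\Psi(c)=\sum_{h\in F}\nu(h)c(h)+\mathbb E\max_{h\in F}\big[\langle\xi,h\rangle-c(h)\big]$$

*has a minimizer, and every minimizer satisfies $\gamma(C_h(c))=\nu(h)$ for all $h\in F$.*

We call these minimizers *equilibrium prices*. We combine them with the inequality $W_2^2(\gamma',\gamma)\le2\,\mathrm{KL}(\gamma'\|\gamma)$ of Talagrand [1996], which holds for every probability measure $\gamma'$. Taking $\gamma'$ to be $\gamma$ conditioned on $A$ gives

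$$\mathsf D(A)\le2\log\frac1{\gamma(A)}. \tag{3}$$

Thus, under equilibrium prices, the noise is close to every cell, however strongly the base predictors are correlated.

## 3 Learning Guarantees

Trees with free leaf values form a union of subspaces, so we must go beyond finite sets. For $a>2$, let

$$b(a)=1+\frac a2\log\frac a{a-2}.$$

Note that $b(3)<3$ and that $b(a)\to2$ as $a\to\infty$.

**Theorem 3.** *Let $V_1,\dots,V_N$ be linear subspaces of $\mathbb R^m$, let $p_1,\dots,p_N>0$ have sum at most $1$, and let $a>2$. There are seminorms $\|\cdot\|_{(j)}$ on the spaces $V_j$ such that the penalty*

$$\Omega(f)=\inf\Big\{\sum_j\|h_j\|_{(j)}:\ h_j\in V_j,\ \sum_jh_j=f\Big\} \tag{4}$$

*satisfies, for every $j$ and every $h\in V_j$,*

$$\mathsf D(\partial\Omega(h))\le a\log\frac1{p_j}+b(a)\dim V_j.$$

*Consequently, for every $f^*\in\mathbb R^m$, the estimator (2) satisfies*

$$\mathbb E\|\hat f-f^*\|^2\le\min_j\Big\{\operatorname{dist}(f^*,V_j)^2+\sigma^2\Big(a\log\frac1{p_j}+b(a)\dim V_j\Big)\Big\}. \tag{5}$$

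The penalty (4) is a seminorm on the span of the $V_j$ and is infinite elsewhere. Suppose that $V_j$ consists of the trees with a given partition. Then (4) has the form of the RGB penalty, with the scaled $q$-norm of the leaf values replaced by a seminorm adapted to the partition and the inputs.

The theorem also applies to sparse regression with $d$ columns. Give the span of each set of $k$ columns the weight $2^{-k-1}\binom dk^{-1}$. The remainder in (5) is then $O(\sigma^2k\log(ed/k))$ for all $k\ge1$, for every design and with no bound on the coefficients.

We now turn to out-of-sample guarantees. Let $Z$ be a list of $2m$ inputs, sorted lexicographically. The leaf indicators of any finite collection of trees span a subspace $V\subseteq\mathbb R^{2m}$. Let $s(V)$ be the smallest total number of leaves that produces $V$. We apply Theorem 3 to these subspaces with $a=3$ and $p_V=(16dm)^{-s(V)}$; the Appendix checks that these weights sum to at most $1$. Only finitely many weighted families arise as $Z$ varies, and we fix one penalty for each. This defines a seminorm $\Omega_Z$ on ensembles that depends only on the multiset $Z$.

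**Theorem 4.** *Let $\mathcal F$ be a convex set of ensembles with values in $[-B,B]$. Assume that $\Phi(y,\cdot)$ is $G$-Lipschitz and $\mu$-strongly convex on $[-B,B]$ for every $y$, and let $\beta=3G/m$. The following hold for every distribution of the examples.*

*(i) Let $\overline\Omega(f)$ be the expectation of $\Omega_Z(f)$ when $Z$ consists of the training inputs and $m$ fresh random inputs, taken over the fresh inputs. Any $\epsilon$-minimizer $\hat f$ of (1) with the seminorm $\overline\Omega$ satisfies*

$$\mathbb E\,\mathcal R(\hat f)\le\inf_{h\in\mathcal F}\Big\{\mathcal R(h)+\frac{54\,G^2\,s(h)\log(16edm)}{\mu\,m}\Big\}+2\epsilon .$$

*(ii) Suppose that the input distribution is unknown, but $m-1$ further unlabeled inputs are available. To predict at $x$, let $Z$ consist of $x$ and the $2m-1$ observed inputs. Minimize (1) with $\Omega_Z$ over the closure of $\mathcal F|_Z$, break ties by least Euclidean norm, and output the value at $x$. This predictor satisfies the same bound with $\epsilon=0$.*

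For the logistic loss, one can take $G=1$ and $\mu=e^{-B}/4$. The set $\mathcal F$ may be the hypothesis set of RGB. Neither the penalty nor $\beta$ uses the labels or the size of the competitor.

## 4 Algorithm

The proof of Theorem 3 uses separation and compactness. For a finite dictionary $h_1,\dots,h_N\in\mathbb R^m$ with a positive probability vector $p$, Lemma 2 suffices, and the prices can be computed by simulation. Algorithm 1 gives the pseudocode.

---

**Algorithm 1** Boosting with equilibrium prices. Input: $h_1,\dots,h_N$, $p$, $T$, $\sigma$, $\mathbf y$.

1. Draw independent standard Gaussian vectors $\xi^1,\dots,\xi^T$.
2. Find $c\in\mathbb R^N$ minimizing $\sum_jp_jc_j+\frac1T\sum_t\max_j\big[\langle\xi^t,h_j\rangle-c_j\big]$.
3. Find $\alpha$ in the probability simplex minimizing $\frac12\big\|\mathbf y-\sum_j\alpha_jh_j\big\|^2+\sigma\sum_j\alpha_jc_j$.
4. Return $\hat f=\sum_j\alpha_jh_j$.

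---

Line 2 is a linear program that does not involve the labels. Line 3 is the RGB objective for the squared loss, with new prices.

**Theorem 5.** *There is a universal constant $C$ such that, if $T\ge C(N+\log(1/\delta))/\min_jp_j^2$, then with probability at least $1-\delta$ over Line 1 the following holds in Gaussian regression for all $f^*$:*

$$\mathbb E\|\hat f-f^*\|^2\le\min_j\Big\{\|h_j-f^*\|^2+2\sigma^2\log\frac2{p_j}\Big\}.$$

The classical bound for exponential weights has remainder $4\sigma^2\log(1/p_j)$ [Dalalyan and Tsybakov, 2008]. For trees with at most $n$ internal nodes and leaf values on a grid of size $O(m)$, we have $N=(dm)^{O(n)}$. With uniform $p$, both programs in Algorithm 1 therefore have polynomial size for fixed $n$.

## 5 Lower Bounds

In this section, we show that the dependence on the inputs is necessary and that the constants of Theorem 3 are optimal.

### 5.1 Penalties Fixed in Advance

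Let $\Phi(y,u)=\log(1+e^{-yu})$ for $y\in\{-1,1\}$. A distribution has *target* $h$ if $\Pr[y=1\mid x]=1/(1+e^{-h(x)})$. In that case $h$ minimizes $\mathcal R$.

**Theorem 6.** *For every $B\ge1$, there are $\kappa>0$ and $m_0$ such that the following holds for $m\ge m_0$. Let $\mathcal F$ be any convex set of functions from $\mathbb R^d$ to $[-B,B]$, and let $\Omega\colon\mathcal F\to\mathbb R$ be convex. Both may depend on $m$ and $d$, but not on the sample or its distribution.*

*(i) Suppose that $d\ge\sqrt m$, $\mathcal F=-\mathcal F$, and $\Omega$ is even. There is a distribution whose target $h$ is a stump with values in $\{0,1\}$ and which has the following property. With probability at least $0.9$, for all $\beta\ge0$, every $m^{-2}$-minimizer $\hat f$ of (1) satisfies*

$$\mathcal R(\hat f)-\mathcal R(h)\ge\kappa\,m^{-1/2}.$$

*(ii) For any $d\ge1$ and without the symmetry assumptions, the same holds with $\kappa\,m^{-2/3}$, for a target with three leaves and values in $\{-1,0,1\}$.*

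Part (i) covers the RGB objective over its hypothesis set, for any fixed families, leaf norms and prices. Since it holds for all $\beta$ simultaneously, cross-validating $\beta$ does not help. On the same distributions, Theorem 4 gives excess risk $O(\log(dm)/m)$ for any convex set of ensembles that is bounded by $B$ and contains the target.

### 5.2 Optimal Constants

Call a pair of positive numbers $(a,b)$ *achievable* if, for every $m$ and every family $(V_j,p_j)$ as in Theorem 3, some proper closed convex $\Omega$ makes the estimator (2) with $\sigma=1$ satisfy

$$\mathbb E\|\hat f-f^*\|^2\le a\log\frac1{p_j}+b\dim V_j\qquad\text{for all $j$ and all }f^*\in V_j.$$

**Theorem 7.** *The pair $(a,b)$ is achievable if and only if $a>2$ and $b\ge b(a)$.*

This statement ranges over all families of subspaces, not only those generated by trees. Mixtures of least-squares estimators achieve the coefficient $1$ on the dimension [Leung and Barron, 2006], whereas $b(a)>2$. Convexity of the penalty therefore has a statistical cost, but only a constant one.

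## 6 Conclusion

We studied how far the guarantees of Regularized Gradient Boosting can be improved by changing its convex penalty. For bounded predictors and the logistic loss, penalties fixed in advance are polynomially slower than SRM in the worst case, while a seminorm adapted to the inputs attains its rate.

Our upper bounds hold in expectation, and all our results concern the loss being minimized rather than the classification error. We do not give an efficient way to compute the seminorms of Theorems 3 and 4. It remains open whether leaf norms that depend only on a tree's own leaf counts suffice, and whether Theorem 6(i) holds without evenness.

## A Appendix

### A.1 Proof of Lemma 1

Let $g\in\partial\Omega(h)$. Optimality gives $(\mathbf y-\hat f)/\sigma\in\partial\Omega(\hat f)$. By monotonicity of the subdifferential, $\langle\hat f-f^*,\hat f-h\rangle\le\sigma\langle\xi-g,\hat f-h\rangle$. Hence

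$$\|\hat f-f^*\|^2+\|\hat f-h\|^2-\|h-f^*\|^2=2\langle\hat f-f^*,\hat f-h\rangle\le\sigma^2\|\xi-g\|^2+\|\hat f-h\|^2.$$

Minimize over $g$ and take expectations. $\square$

### A.2 Proof of Lemma 2

Adding a constant to all prices does not change $\Psi$, so we may assume $\min_hc(h)=0$. Keeping only a predictor of price zero in the maximum gives $\Psi(c)\ge\sum_h\nu(h)c(h)$. The continuous function $\Psi$ therefore attains its minimum.

The points of $F$ are distinct, so ties in the maximum have probability zero. By dominated convergence, $\partial\Psi/\partial c(h)=\nu(h)-\gamma(C_h(c))$, and this derivative vanishes at a minimizer. $\square$

### A.3 Proof of Theorem 3

Let $\mathcal V=\bigcup_jV_j$, $k_j=\dim V_j$, and $r_j=a\log(1/p_j)+b(a)k_j$. For $h\in\mathcal V$, let $j(h)$ minimize $r_j$ among the indices with $h\in V_j$, and put $r(h)=r_{j(h)}$. Then $r(th)=r(h)$ for all $t\ne0$.

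For two price functions on the same set and $\theta\in[0,1]$, the definition of the cells gives

$$C_h(\theta c+(1-\theta)c')\supseteq\theta C_h(c)+(1-\theta)C_h(c').$$

It follows that $c\mapsto\mathsf D(C_h(c))$ is convex.

**Step 1: a bound on average.** Let $F\subset\mathcal V$ be finite, let $\nu$ be a positive probability vector on $F$, and let $c$ be equilibrium prices for $\nu$. We show that

$$\sum_{h\in F}\nu(h)\,\mathsf D(C_h(c))\le\sum_{h\in F}\nu(h)\,r(h). \tag{6}$$

Fix $j$ such that $F_j=\{h\in F:j(h)=j\}$ is nonempty. Let $\nu_j=\nu(F_j)$ and $A=\bigcup_{h\in F_j}C_h(c)$, so that $\gamma(A)=\nu_j$. Write vectors as $(u,v)\in V_j\oplus V_j^\perp$. Let $A_u=\{v:(u,v)\in A\}$, and let $w(u)$ be its Gaussian measure in $V_j^\perp$.

Since $F_j\subset V_j$, comparisons between elements of $F_j$ depend only on $u$. For almost every $u$, a unique $h_u\in F_j$ maximizes $\langle u,h\rangle-c(h)$ over $F_j$, and then

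$$\{u\}\times A_u\subseteq C_{h_u}(c).$$

If $w(u)>0$, applying (3) in $V_j^\perp$ gives

$$\mathsf D(C_{h_u}(c))\le k_j+\|u\|^2+2\log\frac1{w(u)}\le k_j+a\log\frac{e^{\|u\|^2/a}}{w(u)}.$$

Let $U$ have density $w/\nu_j$ with respect to the standard Gaussian measure on $V_j$. Then $h_U=h$ with probability $\nu(h)/\nu_j$ for each $h\in F_j$. By Jensen's inequality,

$$\sum_{h\in F_j}\frac{\nu(h)}{\nu_j}\mathsf D(C_h(c))\le k_j+a\log\mathbb E\frac{e^{\|U\|^2/a}}{w(U)}\le k_j+a\log\frac{(1-2/a)^{-k_j/2}}{\nu_j}=a\log\frac1{\nu_j}+b(a)k_j.$$

Multiply by $\nu_j$ and sum over $j$. Since $\sum_j\nu_j\log(p_j/\nu_j)\le\log\sum_jp_j\le0$, we obtain (6).

**Step 2: a bound at every point of a finite set.** Let $\mathcal U$ be the set of $z\in\mathbb R^F$ for which some $c$ satisfies $\mathsf D(C_h(c))\le z(h)$ for all $h\in F$. This set is nonempty, convex, upward closed, and contained in the nonnegative orthant.

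Suppose that $r|_F$ is not in the closure of $\mathcal U$. Strict separation gives a vector $\nu$ with $\langle\nu,r\rangle<\inf_{z\in\mathcal U}\langle\nu,z\rangle$, and $\nu\ge0$ because $\mathcal U$ is upward closed. Adding a small positive constant to each entry of $\nu$ preserves the strict inequality, because the right-hand side cannot decrease. After normalizing $\nu$, this contradicts (6).

Thus, for every $\epsilon>0$, there are prices on $F$ with $\mathsf D(C_h(c))\le r(h)+\epsilon$ for all $h\in F$.

**Step 3: passage to the subspaces.** Choose increasing finite sets $F^n\subset\mathcal V$ that contain $0$ and whose union contains a dense subset of each $V_j$. Let $c^n$ be prices on $F^n$ given by Step 2 with $\epsilon=1/n$, shifted so that $c^n(0)=0$.

Each cell is convex, so Jensen's inequality gives $\operatorname{dist}(0,C_h(c^n))^2\le\mathsf D(C_h(c^n))\le\Lambda^2$, where $\Lambda^2=1+\max_jr_j$. Hence $c^n(h')-c^n(h)\ge-\Lambda\|h'-h\|$ for all $h,h'\in F^n$, and $c^n$ is $\Lambda$-Lipschitz. By the Arzelà–Ascoli theorem, $\Lambda$-Lipschitz extensions of the $c^n$ converge locally uniformly, along a subsequence, to a function $c$ on $\mathcal V$. We pass to this subsequence.

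Fix $h\in\mathcal V$ and choose $h^n\in F^n\cap V_{j(h)}$ with $h^n\to h$. Any limit point of vectors $g^n\in C_{h^n}(c^n)$ satisfies the inequalities defining $C_h(c)$, first for $h'\in\bigcup_nF^n$ and then, by continuity, for all $h'\in\mathcal V$. Therefore

$$\operatorname{dist}(\xi,C_h(c))\le\liminf_n\operatorname{dist}(\xi,C_{h^n}(c^n)).$$

Since $r(h^n)\le r(h)$, Fatou's lemma gives

$$\mathsf D(C_h(c))\le r(h)\qquad\text{for all }h\in\mathcal V. \tag{7}$$

**Step 4: homogeneity and symmetry.** Any function satisfying (7) has nonempty cells, so it is convex on each $V_j$. For $t>0$, let $c_t(h)=c(th)/t$. We have $C_h(c_t)=C_{th}(c)$, so $c_t$ satisfies (7). By convexity and $c(0)=0$, the value $c_t(h)$ is nondecreasing in $t$, and it is at most $\Lambda\|h\|$. Its limit $c_\infty$ as $t\to\infty$ is positively homogeneous, and it satisfies (7) by the limit argument of Step 3.

By symmetry of $\gamma$, the function $h\mapsto c_\infty(-h)$ satisfies (7). By convexity in the prices, so does $\bar c(h)=\frac12(c_\infty(h)+c_\infty(-h))$. The restriction of $\bar c$ to $V_j$ is convex, even and positively homogeneous, so it is a seminorm. We take it as $\|\cdot\|_{(j)}$.

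Finally, let $g\in C_h(\bar c)$. Taking $h'=0$ and $h'=2h$ gives $\langle g,h\rangle=\bar c(h)\ge\Omega(h)$. It follows that $\langle g,h'\rangle\le\bar c(h')$ on $\mathcal V$, and hence $\langle g,f\rangle\le\Omega(f)$ for all $f$. Thus $C_h(\bar c)\subseteq\partial\Omega(h)$. This proves the first claim, and Lemma 1 gives (5). $\square$

### A.4 Proof of Theorem 4

We first check the weights. In a smallest collection of trees producing $V$, no test is constant on $Z$, so each test has at most $2dm$ possible behaviors. A collection with $s$ leaves has fewer than $s$ internal nodes. Its shape is determined by listing its nodes in preorder as leaves or internal nodes, which gives fewer than $4^s$ possibilities. Hence at most $(8dm)^s$ subspaces have $s(V)=s$, and $\sum_Vp_V\le\sum_{s\ge1}2^{-s}=1$. As $\dim V\le s(V)$, Theorem 3 gives

$$\mathsf D(\partial\Omega_Z(h))\le3s(h)\log(16edm). \tag{8}$$

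We now use offset symmetrization [Liang et al., 2015] with a penalty that is symmetric in a double sample, in the manner of the exchangeable priors of Catoni [2007].

Fix $h\in\mathcal F$. Let $z_i=(x_i,y_i)$ be the training examples, let $z_i'=(x_i',y_i')$ be independent copies, and let $Z$ list all $2m$ inputs. Write $\|\cdot\|_S$ and $\|\cdot\|_Z$ for the Euclidean norms on the training inputs and on $Z$. Let $L(f)=\sum_i\Phi(y_i,f(x_i))$, and define $L'$ likewise on the copies. For $z=(x,y)$, set

$$\psi_z(f)=\Phi(y,f(x))-\Phi(y,h(x))+\tfrac\mu8(f(x)-h(x))^2.$$

Also set

$$\Gamma(f)=\tfrac\mu8\|f-h\|_Z^2+3G\big(\Omega_Z(f)-\Omega_Z(h)\big),\qquad X(f)=\sum_i\big[\psi_{z_i'}(f)-\psi_{z_i}(f)\big]-\Gamma(f).$$

Expanding the definitions gives

$$X(f)=L'(f)-L'(h)-\Big[L(f)-L(h)+3G\big(\Omega_Z(f)-\Omega_Z(h)\big)+\tfrac\mu4\|f-h\|_S^2\Big]. \tag{9}$$

We bound $\mathbb E\sup_{f\in\mathcal F}X(f)$. Swapping $z_i$ and $z_i'$ does not change $\Gamma$, so we may multiply the terms of the sum in $X$ by independent random signs. By Jensen's inequality, replacing the signs by $\sqrt{\pi/2}$ times independent standard Gaussians can only increase the expected supremum.

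The assumptions on $\Phi$ imply $\mu B\le G$. Therefore $\psi_z(f)$ is a $\frac32G$-Lipschitz function of $f(x)$. Given the examples, the increment of the resulting Gaussian process between $f$ and $f'$ has variance at most

$$\tfrac\pi2\cdot2\cdot\tfrac94G^2\|f-f'\|_Z^2\le9G^2\|f-f'\|_Z^2.$$

The Sudakov–Fernique inequality states that, of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum [Adler and Taylor, 2007, Theorem 2.2.3]. With $\xi$ standard Gaussian in $\mathbb R^{2m}$, it gives

$$\mathbb E\sup_fX(f)\le\mathbb E\sup_f\big[3G\langle\xi,f-h\rangle-\Gamma(f)\big].$$

For any $g\in\partial\Omega_Z(h)$, the bracket is at most

$$3G\langle\xi-g,f-h\rangle-\tfrac\mu8\|f-h\|_Z^2\le\frac{18G^2}\mu\|\xi-g\|^2.$$

By (8), we conclude that

$$\mathbb E\sup_fX(f)\le\frac{54G^2}\mu\,s(h)\log(16edm). \tag{10}$$

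For (i), compare $\hat f$ with $(\hat f+h)/2\in\mathcal F$. Strong convexity gives

$$L(\hat f)-L(h)+3G\big(\overline\Omega(\hat f)-\overline\Omega(h)\big)+\tfrac\mu4\|\hat f-h\|_S^2\le2m\epsilon.$$

By (9), the conditional expectation of $X(\hat f)$ given the training sample is then at least $m(\mathcal R(\hat f)-\mathcal R(h)-2\epsilon)$. The claim follows from (10).

For (ii), let $x_1',\dots,x_{m-1}'$ be the unlabeled inputs and let $x_m'$ be the query. The same comparison, with $\Omega_Z$ in place of $\overline\Omega$, gives $L'(\hat f)-L'(h)\le\sup_fX(f)$; passing to the closure does not change the supremum. The fit depends symmetrically on $x_1',\dots,x_m'$, so its expected loss at the query is $\mathbb E L'(\hat f)/m$. Again (10) applies. $\square$

### A.5 Proof of Theorem 5

Line 2 has a minimizer $c$, since its objective is piecewise linear and bounded below by $\frac1T\sum_t\sum_jp_j\langle\xi^t,h_j\rangle$. Let $C_j=\{g:\langle g,h_k-h_j\rangle\le c_k-c_j\text{ for all }k\}$, and let $\hat\gamma$ be the empirical measure of the draws. Lowering $c_j$ by a sufficiently small $t>0$ changes the objective by $t(\hat\gamma(C_j)-p_j)$. Hence $\hat\gamma(C_j)\ge p_j$.

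As the prices vary, the sets $C_j$ are preimages of lower orthants of $\mathbb R^N$ under a fixed linear map. They therefore form a class of VC-dimension at most $N$. By the VC uniform convergence bound and a union bound over $j$, with probability at least $1-\delta$ we have $\gamma(C_j)\ge p_j/2$ for all $j$.

The output is the estimator (2) for the penalty $\Omega(f)=\min\sum_k\alpha_kc_k$, where $\alpha$ ranges over probability vectors with $\sum_k\alpha_kh_k=f$. For $g\in C_j$, averaging the inequalities that define $C_j$ gives

$$\langle g,f-h_j\rangle\le\Omega(f)-c_j\le\Omega(f)-\Omega(h_j).$$

Thus $C_j\subseteq\partial\Omega(h_j)$. Lemma 1 and (3) complete the proof. $\square$

### A.6 Proof of Theorem 6

We choose the target that is most expensive to approximate. The penalty then cannot stop the minimizer from moving toward approximations of the other targets, and these fit the noise, as in the convex-hull example of Lecué and Mendelson [2009]. Throughout, $\eta=1/100$ and $m$ is large in terms of $B$.

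**The instances.** Each part uses a set of $J$ points, called atoms, and a finite set of targets.

- For (i), let $J=2^k$ be the largest power of two not exceeding $\sqrt m/(200B)$. Each $z\in\mathbb F_2^k$ gives an atom with coordinates $u\cdot z\in\{0,1\}$, indexed by $u\in\mathbb F_2^k\setminus\{0\}$ and padded with zeros. The targets are the $J-1$ stumps that return these coordinates.
- For (ii), let $J=\lfloor(m/(400B^2))^{1/3}\rfloor$. The atoms are the points $1,\dots,J$ on the first axis. The targets are $\pm\mathbb I\{z-1<[x]_1\le z\}$ for $z=1,\dots,J$.

In both cases, $J\to\infty$ with $m$ and $J\le\sqrt m/200$. We identify functions on the atoms with vectors in $\mathbb R^J$.

For a target $h$, call an atom *light* if $h\neq0$ there, and *heavy* otherwise. The input distribution $P_h$ spreads mass $J/m$ equally over the light atoms and the rest equally over the heavy atoms. Each heavy atom then has mass in $[1/J,2/J]$. Define

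$$\mathcal N_h=\big\{f\in\mathcal F:\ \|f-h\|_{L_2(P_h)}^2\le\eta^2J/m\big\},\qquad\omega_h=\inf_{\mathcal N_h}\Omega,$$

with $\inf\emptyset=\infty$. By strong convexity, every $f\in\mathcal F\setminus\mathcal N_h$ has excess risk at least $e^{-B}\eta^2J/(8m)$ under the distribution with inputs $P_h$ and target $h$. This has the order claimed in each part.

Choose $h$ maximizing $\omega_h$, and draw the sample from its distribution. It suffices to show that, with probability at least $0.9$, no $m^{-2}$-minimizer for any $\beta$ lies in $\mathcal N_h$. This is immediate if $\mathcal N_h$ is empty. Otherwise, every $\mathcal N_{h'}$ is nonempty. For each target $h'$, let $g_{h'}\in\mathbb R^J$ be a limit point of a sequence in $\mathcal N_{h'}$ along which $\Omega$ tends to $\omega_{h'}$. These vectors do not depend on the sample, and

$$\|g_{h'}-h'\|^2_{L_2(P_{h'})}\le\eta^2J/m. \tag{11}$$

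**A typical sample.** Let $m_z$ be the number of examples at the atom $z$. Put $\zeta_z=\frac12\sum_{i:x_i=z}y_i$ on heavy atoms and $\zeta_z=0$ on light atoms. With probability $1-o(1)$,

$$\sum_{z\text{ light}}m_z\le2J,\qquad\max_{z\text{ heavy}}m_z\le\frac{4m}J,\qquad\frac m8\le\|\zeta\|^2\le\frac m2. \tag{12}$$

The first two bounds follow from Chernoff's inequality. For the third, the labels on heavy atoms are fair signs. Thus $\|\zeta\|^2$ is one quarter of the number of heavy examples, plus a centered term of variance at most $m^2/(4J)$, and Chebyshev's inequality applies.

**The optimality condition.** Assume (12), and suppose that $\hat f\in\mathcal N_h$ is an $m^{-2}$-minimizer for some $\beta\ge0$. The negative gradient of the unnormalized empirical loss at $\hat f$ has coordinates

$$\rho_z=\sum_{i:x_i=z}\Big(\mathbb I\{y_i=1\}-\frac1{1+e^{-\hat f(z)}}\Big).$$

The restriction of $\hat f$ to the heavy atoms has Euclidean norm at most $\eta J/\sqrt m$. On these atoms, $|\rho_z-\zeta_z|\le m_z|\hat f(z)|/4\le(m/J)|\hat f(z)|$. On the light atoms, $\sum_z|\rho_z|\le2J$. Consequently,

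$$\|\rho-\zeta\|\le\frac{\sqrt m}{50},\qquad\frac{\sqrt m}4\le\|\rho\|\le\sqrt m,\qquad\langle\rho,\hat f\rangle\le\eta J+2BJ. \tag{13}$$

For $g\in\mathcal F$, compare $\hat f$ with $\hat f+(g-\hat f)/m$. Since $\Omega$ is convex and the second derivative of the loss is at most $1/4$,

$$\langle\rho,g-\hat f\rangle\le m\beta\big(\Omega(g)-\Omega(\hat f)\big)+1+B^2/2.$$

Apply this along the sequence that defines $g_{h'}$, and use $\omega_{h'}\le\omega_h\le\Omega(\hat f)$. Together with (13), this gives

$$\langle\rho,g_{h'}\rangle\le3BJ\qquad\text{for every target }h'. \tag{14}$$

In part (i), symmetry gives the same bound for $-g_{h'}$.

**Part (i).** Let $H$ and $M$ be the $(J-1)\times J$ matrices with rows $h'$ and $g_{h'}$. We have $HH^\top=\frac J4(I+\mathbf 1\mathbf 1^\top)$, so all $J-1$ singular values of $H$ are at least $\sqrt J/2$. Every atom has mass at least $2/m$ under every $P_{h'}$, so (11) gives $\|M-H\|_F^2\le\eta^2J^2$.

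By the inequality of Mirsky [1960], the squared differences between the ordered singular values of $M$ and $H$ sum to at most $\|M-H\|_F^2$. Hence at most $16\eta^2J$ singular values of $M$ are smaller than $\sqrt J/4$. Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors for the other singular values. It does not depend on the sample, and its kernel has dimension at most $1+16\eta^2J$.

The coordinates of $\zeta$ are centered and uncorrelated, with variances at most $m/(2J)$. Therefore $\mathbb E\|\zeta-\Pi\zeta\|^2\le9\eta^2m$ for large $m$. By Markov's inequality, $\|\zeta-\Pi\zeta\|\le\sqrt m/8$ with probability at least $0.94$.

This event and (12) hold together with probability at least $0.9$. On their intersection, (13) gives

$$\|\Pi\rho\|\ge\Big(\frac1{\sqrt8}-\frac18-\frac1{50}\Big)\sqrt m\ge\frac{\sqrt m}5.$$

It follows that

$$\max_{h'}|\langle\rho,g_{h'}\rangle|\ge\frac{\|M\rho\|}{\sqrt J}\ge\frac{\|\Pi\rho\|}4\ge\frac{\sqrt m}{20}>3BJ,$$

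which contradicts (14).

**Part (ii).** By (13), some atom $z$ satisfies $|\rho_z|\ge\frac14\sqrt{m/J}\ge5BJ$. Let $h'$ be the target supported on $z$ with the sign of $\rho_z$. By (11), $g_{h'}(z)$ is within $\eta$ of this sign, and the other coordinates of $g_{h'}$ have Euclidean norm at most $\eta J/\sqrt m$. Thus

$$\langle\rho,g_{h'}\rangle\ge5(1-\eta)BJ-\eta J>3BJ,$$

which again contradicts (14). $\square$

### A.7 Proof of Theorem 7

Sufficiency follows from Theorem 3. For necessity, we use the large-signal bias phenomenon described by Bellec [2018].

Suppose that $(a,b)$ is achievable. Fix $u>1$ and $\epsilon>0$, and let $I(u)=\frac12(u-1-\log u)$. For large $k$, take $N=\lceil e^{k(I(u)+\epsilon)}\rceil$ mutually orthogonal subspaces of dimension $k$, each with weight $1/(2N)$. Add the subspace $\{0\}$ with weight $1/2$. Let $\Omega$ be a penalty that achieves $(a,b)$ for this family, and put $R=a\log(2N)+bk$.

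First let $f^*=0$. By Markov's inequality, $\|\hat f\|^2\le2a$ with probability at least $1/2$. By Cramér's theorem, $\Pr[\chi_k^2\ge uk]=e^{-k(I(u)+o(1))}$. Hence, with probability tending to one, the projection of $\xi$ onto some $V_j$ has squared norm at least $uk$. Fix an observation $\mathbf y_0$ with both properties, and let $f_0$ be its estimate. Then $g=\mathbf y_0-f_0$ belongs to $\partial\Omega(f_0)$, and some unit vector $v\in V_j$ satisfies

$$\langle g,v\rangle\ge\sqrt{uk}-\sqrt{2a}.$$

Now let $f^*=tv+W$, where $W$ is a centered Gaussian vector in $V_j$ with covariance $\tau^2I$, independent of the noise. The error $\Delta=\hat f-f^*$ satisfies $\mathbb E\|\Delta\|^2\le R$. Since $\xi-\Delta\in\partial\Omega(\hat f)$, monotonicity gives

$$\langle\xi-\Delta-g,\ tv+W+\Delta-f_0\rangle\ge0.$$

Take expectations and divide by $t$. All vectors other than $tv$ have second moments bounded independently of $t$, so

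$$\|\mathbb E\Delta\|\ge\langle g,v\rangle-O(1/t).$$

Moreover, $\hat f-\mathbb E\Delta$ is an estimator of $f^*$. Its mean squared error $\mathbb E\|\Delta-\mathbb E\Delta\|^2$ is therefore at least the Bayes risk $k\tau^2/(1+\tau^2)$. Add the squared bias to this variance, let $t\to\infty$, and then let $\tau\to\infty$. We obtain

$$R\ge k+\big(\sqrt{uk}-\sqrt{2a}\big)^2.$$

Dividing by $k$, and letting $k\to\infty$ and then $\epsilon\to0$, yields

$$b\ge1+u-\frac a2(u-1-\log u)\qquad\text{for all }u>1.$$

If $a\le2$, the right-hand side is at least $2+\log u$, which is unbounded. Hence $a>2$, and the choice $u=a/(a-2)$ gives $b\ge b(a)$. $\square$
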